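# Attainable targets in fluid dynamic shape optimization via the porous media approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which velocity fields a stationary porous obstacle can produce in a planar channel with Poiseuille inflow and outflow. An obstacle can only brake the fluid, and this restricts flows with closed streamlines. Nevertheless, we prove that every solenoidal field with the prescribed normal trace is an $L^2$-limit of steady Navier–Stokes–Brinkman flows, for every viscosity. These flows can be made globally stable at any exponential rate. Consequently the optimal values of the stationary and time-dependent phase-field tracking problems tend to zero with the permeability, whatever the target. The exponent $2$ is sharp: a Lamb–Oseen vortex cannot be approximated in $L^p$ for any $p>2$, and approximating it in $L^2$ requires exponentially large dissipation.

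**Keywords.** Navier–Stokes equations, topology optimization, Brinkman penalization, attainable set

**MSC Codes.** 35Q30, 35Q93, 49Q10, 76D55

## 1 Introduction

Hinze, Kahle and Simon [HKS] minimize, over stationary phase fields $\varphi\in H^1(\Omega)$ with $|\varphi|\le1$, the functional
$$J_T(\varphi)=\frac1T\int_0^T\!\!\int_\Omega\Big(\frac{1+\varphi}2|u-u_d|^2+\beta_\varepsilon(\varphi)|u|^2\Big)+\gamma\,\mathbb E_\varepsilon(\varphi),$$
written here with full observation. The Ginzburg–Landau energy $\mathbb E_\varepsilon$ is a fixed multiple of $\int_\Omega\varepsilon|\nabla\varphi|^2+\varepsilon^{-1}(1-\varphi^2)$. In their channel example the state solves
$$\partial_tu+\alpha u-\mu\Delta u+(u\cdot\nabla)u+\nabla p=0,\quad \operatorname{div}u=0,\quad u|_{\partial\Omega}=g,\quad u(0)=u_0,\tag{1}$$
with $\alpha=\alpha_\varepsilon(\varphi)\ge0$ and Poiseuille data $g$. Their target $u_d$ is generated by an obstacle. We ask which other targets can be tracked.

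**Contribution.** Every compatible target can be tracked in $L^2$, including targets with arbitrarily strong eddies (Theorem 2.1). This fails in every $L^p$ with $p>2$ (Theorem 2.2). The norm used in $J_T$ is therefore the strongest Lebesgue norm in which the obstacle has full control of the flow. No smallness of the data is assumed.

**Literature Review.** The porous media approach is due to Borrvall and Petersson [BP]. For its phase-field version see Garcke and Hecht [GH]. In [HKS], minima of $J_T$ are shown to converge, for small forces, to minima of the stationary functional $J_s$. These works do not describe the attainable states.

For scalar elliptic equations, attainable states were studied by Chipot and Dal Maso [CD] and by Chenais and Zuazua [CZ]. There the maximum principle excludes density. Closest to our question is the work of Briane, Milton and Treibergs [BMT], who realize gradient fields without zeros by isotropic conductivities. We borrow their idea of prescribing the field and finding the coefficient by integration along trajectories. This idea alone cannot produce an eddy, since a Darcy pressure decreases along streamlines.

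Viscous eddies can drive one another, as in Moffatt's corner flow [M], but there the fluxes decay geometrically. Our main construction is a chain of passive pumps along which the flux does not decay. It uses the classical Stokes flow through a hyperbolic nozzle and Lorentz's reciprocal identity. The integration over closed streamlines in Section 7 goes back to Prandtl and Batchelor [B].

**Motivation.** With a fixed body force and $g=0$, the steady states are bounded in $H^1$ uniformly in $\alpha$. They form a relatively compact subset of $L^2$, so most targets are out of reach. Boundary data are often regarded as equivalent to a force after lifting. Our result shows that the two design problems differ fundamentally.

**Outline.** Section 2 states the results and Section 3 collects standard tools. Section 4 constructs special solutions, which Section 5 assembles. Section 6 treats the optimal values and Section 7 proves sharpness.

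## 2 Setup and model

Fix $L,\mu,Q>0$ and let $\Omega=(0,L)\times(0,1)$. Put
$$\nabla^\perp=(\partial_y,-\partial_x),\qquad P(s)=3s^2-2s^3,\qquad \psi_g=QP(y),\qquad g=\nabla^\perp\psi_g .$$
For a bounded Lipschitz domain $D$, let $V(D)$ be the space of solenoidal fields in $H^1_0(D)^2$. Let $V=V(\Omega)$ and let $H$ be its closure in $L^2$. The compatible targets form the set $g+H=\nabla^\perp(\psi_g+H^1_0(\Omega))$. We write $\|\cdot\|$ for $L^2$-norms and
$$a_\alpha(v,w)=\int\mu\nabla v:\nabla w+\alpha\,v\cdot w,\qquad b(u,v,w)=\int(u\cdot\nabla)v\cdot w .$$
A solenoidal $v\in H^1(D)^2$ is a *steady state* for $\alpha$ if $a_\alpha(v,w)+b(v,v,w)=0$ for all $w\in V(D)$. The *attainable set* $\mathcal A$ consists of all $v\in g+V$ that are steady states for some $0\le\alpha\in L^\infty(\Omega)$.

**Theorem 2.1.** *Let $u_d\in g+H$ and $\delta,\kappa>0$. There is $0\le\alpha\in C_c^\infty(\Omega)$ with a unique steady state $v\in g+V$ such that $\|v-u_d\|\le\delta$ and, for every $u_0\in g+H$, the weak solution of (1) satisfies*
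$$\|u(t)-v\|\le e^{-\kappa t}\|u_0-v\|\qquad(t\ge0).$$

We say that $u_d=\nabla^\perp\psi_d\in(g+H)\cap C^1(\overline\Omega)^2$ has an *active eddy* if there are an open set $O\Subset\Omega$, a number $t_0>\max_{\partial O}\psi_d$ and a function $0\le\chi\in C_c^1((t_0,\infty))$ with
$$\int_O\nabla u_d:\nabla\big(\chi(\psi_d)u_d\big)>0.\tag{2}$$
For example, let $u_d=U(r)e_\theta$ be smooth on a disc, with $U>0$ for $r>0$ and vorticity $\omega=U'+U/r$. The integral in (2) is then $-2\pi\int\chi(\psi_d)U\omega'\,r\,dr$. So the eddy is active whenever $\omega'<0$ somewhere, as in a Lamb–Oseen vortex.

**Theorem 2.2.** *Suppose that $u_d$ has an active eddy.*

1. *If $p>2$, no sequence in $\mathcal A$ that is bounded in $L^p$ converges to $u_d$ in $L^2$. In particular $\operatorname{dist}_{L^p}(u_d,\mathcal A)>0$.*
2. *There are $c,c'>0$ such that every $v\in\mathcal A$, with coefficient $\alpha$, satisfies*
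$$\|v-u_d\|\ge c\,\big(\log(3+\|\nabla v\|)\big)^{-3/2}\ge c'\big(\log(3+\|\alpha\|_{L^\infty})\big)^{-3/2}.$$

**Remark 2.3.** The idea behind Theorem 2.1 is as follows. We cut the eddies into thin closed tubes with fluxes $\tau_k$. Tube $k+1$ drives tube $k$ through a pump of size $\lambda^{-k}$. Passing through this pump costs kinetic energy of order $k\tau_k^2$. Since $\sum1/k$ diverges, $\sum k\tau_k^2$ can be small while $\sum\tau_k$ is prescribed.

## 3 Preliminaries and standing assumptions

We use the following standard facts. For (P1)–(P4) see [G, Chapters IV and IX] and [T, Chapters II and III].

**(P1)** Consider solenoidal solutions of $-\Delta U+R(U\cdot\nabla)U+\nabla p=0$, with $0\le R\le1$, in a rectangle, vanishing on its horizontal sides. If a sequence of them converges in $H^1$, it converges in every $C^k$ up to the horizontal sides, away from the vertical ones.

**(P2)** Let $0\le\alpha\in L^\infty(D)$ and let $v\in H^1(D)^2$ be solenoidal. Suppose that for all $w\in V(D)$
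$$|b(w,v,w)|\le\tfrac12a_\alpha(w,w),\qquad |a_\alpha(v,w)+b(v,v,w)|\le\eta\,a_\alpha(w,w)^{1/2}.$$
Then there is a steady state $v+z$ with $z\in V(D)$ and $a_\alpha(z,z)^{1/2}\le2\eta$. This is Galerkin's method, with the bound obtained by testing with $z$. It also holds with $Rb$ in place of $b$, for $R\ge0$.

**(P3)** For $u_0\in g+H$, problem (1) has a unique weak solution $u$. If $v\in g+V$ is a steady state, then $w=u-v$ satisfies $\frac12\frac d{dt}\|w\|^2+a_\alpha(w,w)+b(w,v,w)=0$.

**(P4)** Hopf's extension of $g$ gives $\|\nabla v\|\le C(1+\|\alpha\|_{L^\infty})$ for $v\in\mathcal A$.

**(P5)** On a square of side $r$, the Gagliardo–Nirenberg inequality reads
$$\|\nabla f\|_{L^4}^4\le C(\operatorname{osc}f)^2\|D^2f\|^2+Cr^{-2}(\operatorname{osc}f)^4.$$

**(P6)** For $f\in H^2\cap H_0^1(\Omega)$ and $M\ge2$, the Brezis–Gallouët inequality [BG] reads
$$\|f\|_{L^\infty}\le C\sqrt{\log M}\,\|\nabla f\|+CM^{-1}\|f\|_{H^2}.$$

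**Assumption 3.1.** We fix $\sigma\in(0,\frac12)$, the interval $I=[\sigma,1-\sigma]$ and a *profile* $S\in C^1(\mathbb R)$. It vanishes on $(-\infty,\sigma]$, satisfies $S(1-y)=1-S(y)$ and is smooth on $I$. Moreover $S'>0$ inside $I$ and $S''(\sigma+)>0$.

Profiles exist with $\|S'-1\|_{L^2(0,1)}$ arbitrarily small. We write $P_I(y)=P(\frac{y-\sigma}{1-2\sigma})$ for the Poiseuille stream function on $I$.

## 4 Solutions of the governing equations

### 4.1 From ideal flows to smooth coefficients

The first lemma allows solid walls $\mathcal S$. It also allows us to ignore the momentum equation in a region $\mathcal Z$ where the flow obeys a Darcy law.

**Lemma 4.1.** *Let $D$ be partitioned into measurable sets $\mathcal F,\mathcal Z,\mathcal S$. Let $v\in H^1(D)^2$ be solenoidal and vanish a.e. on $\mathcal S$. Let $\alpha:\mathcal F\to[0,\infty)$ and $d:\mathcal Z\to(0,\infty)$ be measurable, extended by zero, with $\alpha v,\,d\,v\in L^2$. Let $\kappa\ge0$ and assume:*

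1. *$\int d\,v\cdot w=0$ for all $w\in V(D)$ that vanish on $\mathcal S$;*
2. *for all $w\in V(D)$ that vanish on $\mathcal S\cup\mathcal Z$,*
$$a_\alpha(v,w)+b(v,v,w)=0,\qquad |b(w,v,w)|+\kappa\|w\|^2\le\tfrac\mu4\|\nabla w\|^2 .$$

*Then there are bounded $\tilde\alpha\ge0$ with steady states $\tilde v\in v+V(D)$, arbitrarily close to $v$ in $H^1$, such that*
$$|b(w,\tilde v,w)|+\kappa\|w\|^2\le\tfrac12a_{\tilde\alpha}(w,w)\quad\text{for all }w\in V(D).\tag{3}$$
*One may require either that $\tilde\alpha\in C_c^\infty(D)$, or that $\tilde\alpha=0$ on $\mathcal F\cap\{\alpha=0\}$. The same holds with $b$ replaced by $0$.*

*Proof.* Let $\alpha_{M,n}=\min(\alpha+Md,n)$ on $\mathcal F\cup\mathcal Z$ and $\alpha_{M,n}=n$ on $\mathcal S$. Define on $V(D)$
$$r_{M,n}=a_{\alpha_{M,n}}(v,\cdot)+b(v,v,\cdot),\qquad r=a_\alpha(v,\cdot)+b(v,v,\cdot),$$
and $q(w)=|b(w,v,w)|+\kappa\|w\|^2$. Since $V(D)$ embeds compactly in $L^4$, $q$ is sequentially weakly continuous.

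The unit balls $B_{M,n}$ of the forms $a_{\alpha_{M,n}}$ are weakly compact and decrease in both indices. The elements of $B_M=\bigcap_nB_{M,n}$ vanish on $\mathcal S$, and those of $\bigcap_MB_M$ vanish on $\mathcal S\cup\mathcal Z$. On the latter intersection, assumption 2 gives $r=0$ and $q\le\frac14$. By dominated convergence, $r_{M,n}$ tends in $V(D)^*$ to $r+M(d\,v,\cdot)_{L^2}$ as $n\to\infty$. This limit equals $r$ on $B_M$ by assumption 1.

Given $\eta>0$, weak compactness therefore lets us choose $M$, and then $n$, with
$$\max_{B_{M,n}}|r_{M,n}|<\eta,\qquad\max_{B_{M,n}}q<\tfrac13 .$$
These bounds persist if $\alpha_{M,n}$ is replaced by a nonnegative $C_c^\infty$ function close to it in $L^2$. Now (P2) gives $\tilde v$ with $\|\nabla(\tilde v-v)\|\le C\eta$, and (3) follows for small $\eta$. ∎

### 4.2 Prescribed flows in ducts

A *tube* of $v=\nabla^\perp\psi$ is a region between two smooth walls with the following properties: $\psi$ is smooth up to the walls, $\nabla\psi\neq0$ inside, and on the walls $\nabla\psi=0$ and $\partial_n^2\psi\ne0$.

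Near a wall, $\psi$ is a constant plus $\operatorname{dist}^2$ times a nonvanishing smooth function. Hence $\nabla\psi/|\nabla\psi|$ extends smoothly to the walls and is normal to them. A *section* is an integral curve of this field joining the two walls. A *duct* is a compact piece of a tube between two sections.

As $\psi$ increases along integral curves, a duct is foliated by sections. It thus has a smooth parametrization $X(s,t)$ over $[0,1]^2$, with walls $t=0,1$, such that $v\cdot X_t=0$, and $v\cdot X_s>0$ inside. Its *loss* is
$$\Lambda=\int_{\rm walls}|F|+\int_{\rm duct}|\operatorname{curl}F|,\qquad F=\mu\Delta v-(v\cdot\nabla)v .$$

**Lemma 4.2.** *Let $\Pi\ge\Lambda$. On the duct there are $\alpha\ge0$, with $\alpha v$ bounded, and $p\in C^1$ such that $\alpha v+\nabla p=F$ and $p$ drops by $\Pi$ along a prescribed wall. If $\operatorname{curl}F=0$ near an end, then $\alpha=0$ near that end.*

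*Proof.* Let the wall be $t=0$. Put $F_1=F\cdot X_s$, $F_2=F\cdot X_t$ and $c=\partial_sF_2-\partial_tF_1$. For $0\le k_0\in C_c(0,1)$ define $k(s)=k_0(s)+\int_0^1|c(s,t)|\,dt$ and
$$p(s,t)=\int_0^s\big(F_1(s',0)-k(s')\big)ds'+\int_0^tF_2(s,t')\,dt' .$$
Then $(F-\nabla p)\cdot X_t=0$ and $(F-\nabla p)\cdot X_s=k(s)-\int_0^tc\ge0$. So $F-\nabla p$ is a nonnegative multiple of $v$. For $k_0=0$ the drop is at most $\Lambda$, and $k_0$ increases it by $\int k_0$. ∎

### 4.3 A passive pump

For $\rho>0$ let $S_\rho(y)=S(y)-\rho S(-y/\rho)$. This stream function describes two parallel tubes flowing to the right: the *receiver*, with flux $1$, and below it the *donor*, with flux $\rho$. We couple them so that the pressure in the receiver rises. In this subsection the equation is
$$\alpha U-\Delta U+R(U\cdot\nabla)U+\nabla p=0,\tag{4}$$
and losses are computed from $F=\Delta U-R(U\cdot\nabla)U$.

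**Proposition 4.3.** *Let $B=(-3,3)\times(-\rho,1)$. There is $C_\rho\ge2$, depending only on $\rho$ and $S$, such that for all $h,R\in(0,1/C_\rho)$ there is $\Psi\in H^2(B)$, equal to $S_\rho(y)$ near $\partial B$, with the following properties.*

*(a) The field $U=\nabla^\perp\Psi$ vanishes outside a Lipschitz domain $\mathcal F_B$. Four sections cut $\mathcal F_B$ into a connected core and four ducts, which lead to the four openings on $x=\pm3$.*

*(b) In a neighbourhood of the core in $\mathcal F_B$, equation (4) holds with $p\in L^2$ and a bounded $\alpha\ge0$ that vanishes near the four sections.*

*(c) Let $[p]_{\rm rec}$ and $[p]_{\rm don}$ denote outgoing minus incoming pressure, evaluated at arbitrary points of these sections. Let $\Lambda_{\rm rec},\Lambda_{\rm don}$ be the total losses of the corresponding ducts. Then*
$$[p]_{\rm rec}-\Lambda_{\rm rec}\ge h^{-2},\qquad [p]_{\rm don}-\Lambda_{\rm don}\ge-C_\rho h^{-2}.$$

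*(d) For all $w\in H^1(B)^2$ that vanish outside $\mathcal F_B$,*
$$\int_B|U|^2\le C_\rho\log\frac1h,\qquad\int_B|\nabla U||w|^2\le C_\rho\int_B|\nabla w|^2.$$

*Proof.* We first build a pump of unit width whose pressure rise exceeds a given number $G$. In Step 4 we choose $G$ in terms of $S$ alone.

**Step 1: The nozzle.** As $\theta\uparrow\pi/2$, the function
$$T(\xi)=\operatorname{Re}\tanh(\xi-i\theta)=\frac{\sinh2\xi}{\cosh2\xi+\cos2\theta}$$
tends to $\coth\xi$ locally uniformly on $(0,\infty)$. We can therefore fix $\theta\in(0,\pi/2)$ and disjoint compact intervals $I_1<I_2$ in $(0,\infty)$ with
$$\min_{I_1}T-\max_{I_2}T\ge3/\rho.\tag{5}$$

For small $\nu>0$ introduce coordinates by $z=x+i(y-\frac12)=\nu\sinh\zeta$, $\zeta=\xi+i\eta$. The region $|\eta|<\theta$ is the nozzle
$$|y-\tfrac12|<H_\nu(x):=(\nu^2\sin^2\theta+x^2\tan^2\theta)^{1/2}.$$
With $c_\theta=2\sin2\theta-4\theta\cos2\theta>0$ and $A=8/(c_\theta\nu^2)$, set
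$$\psi^*=\tfrac12+(\sin2\eta-2\eta\cos2\theta)/c_\theta,\qquad p^*=-A\operatorname{Re}\tanh\zeta .$$
One computes $\Delta\psi^*=-A\operatorname{Im}\tanh\zeta$. By the Cauchy–Riemann equations, $u^*=\nabla^\perp\psi^*$ satisfies $\Delta u^*=\nabla p^*$. It vanishes on the walls and has flux $1$.

Let $m_0$ be smooth and nondecreasing, with $m_0(s)=s$ near $0$ and $m_0(s)=\frac12-\sigma$ for $s\ge\tan\theta$. Put $K=1/\nu$ and
$$\mathcal N=\{|x|<K+4,\ |y-\tfrac12|<m_0(H_\nu(x))\}.$$
This channel is straight for $|x|\ge1$. It coincides with the nozzle for $|x|\le2x_0$, where $x_0>0$ does not depend on $\nu$.

Using a cutoff in $x_0<|x|<2x_0$, we blend $\psi^*$ into the cubic profile $P$ across the channel, and $p^*$ into the constant $-A\operatorname{sgn}x$. We keep the notation. In the blending region, $\tanh\zeta=z/\sqrt{z^2+\nu^2}=\operatorname{sgn}x+O(\nu^2)$ in $C^1$, and the derivatives of $\psi^*$ are bounded. Hence $f^*=-\Delta u^*+\nabla p^*$ is bounded on $\mathcal N$ uniformly in $\nu$, and $\|f^*\|\le C\nu^{-1/2}$.

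**Step 2: Injection and suction.** Let $\phi(\xi)$ rise from $0$ to $1$ on $I_1$ and fall back to $0$ on $I_2$, both by affine reparametrizations of $P$. Let it be locally constant elsewhere. Let $\chi(\eta)$ be smooth, equal to $1$ near $-\theta$ and to $0$ near $\theta$. Let $\Psi_0$ be the biharmonic function in
$$\psi^*-\rho\,\phi(\xi)\chi(\eta)+H_0^2(\mathcal N).$$
The Stokes flow $U_0=\nabla^\perp\Psi_0$, with pressure $p_0$, receives the flux $\rho$ through the lower wall at $\xi\in I_1$ and returns it at $\xi\in I_2$. Its tangential velocity on the walls is zero.

For $|x|\le x_0$ we have $|D^2\psi^*|\le C/(\nu^2+|z|^2)$. Minimality and scaling then give $\|\nabla U_0\|\le C/\nu$. Poincaré's inequality from the upper wall gives $\|U_0\|\le C/\nu$.

Let $E(s)=\int_{\mathcal N\cap\{|x|>s\}}|D^2(\Psi_0-P_I)|^2$ for $s\ge1$. Test the biharmonic equation with $\Psi_0-P_I$ times a cutoff in $x$, and use Poincaré's inequality across the channel. This gives the Saint-Venant estimate $E(s+1)\le C(E(s)-E(s+1))$. Hence $E(K-1)\le C\nu^{-2}e^{-c/\nu}\to0$. By (P1), $\Psi_0-P_I\to0$ in $C^4$ on the *windows* $K\le|x|\le K+3$.

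Now apply Green's formula to $(u^*,p^*)$ and $(U_0,p_0)$ on $\mathcal N\cap\{|x|<K\}$. On the walls $u^*=0$, the derivative $\partial_nu^*$ is tangential, and $U_0$ is normal. On $x=\pm K$ both fields have flux $1$, and the viscous terms and the oscillation of $p_0$ are bounded. We obtain
$$p_0(K,\tfrac12)-p_0(-K,\tfrac12)=\int_{\rm walls}p^*\,U_0\cdot n-2A-\int f^*\cdot U_0+O(1).$$
By (5), the wall integral is at least $3A$. The pressure rise is thus at least $A-O(\nu^{-3/2})$, which tends to infinity. Fix $\nu$ so small that the rise exceeds $G$ and $\Psi_0-P_I$ is as small on the windows as Step 4 requires.

**Step 3: The donor.** On the two rectangles $\{2\le|x|<K+4,\ -y/\rho\in I\}$ put $\Psi_0=-\rho P_I(-y/\rho)$. Join the left rectangle to the opening $I_1$, and the opening $I_2$ to the right rectangle, by two disjoint smooth curved strips. These lie below $\mathcal N$, inside $\{|x|\le2,\ y>-\rho\}$. Near the openings they have the form $\{\xi\in I_i,\ \eta\le-\theta\}$, and near the rectangles they are straight.

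On the strips put $\Psi_0=-\rho P(t)$. Here $t\in[0,1]$ is a smooth transversal coordinate, affine in $\xi$ near the openings and affine in $y$ near the rectangles, matching the values already assigned. The strips are then ducts. Call their union $\mathcal Z$. The five pieces form a simply connected Lipschitz domain $D$, and $\Psi_0\in H^2(D)$.

Define $d>0$ on $\mathcal Z$ by $d\,U_0=\nabla s$, where $s$ is the duct coordinate. Every $w\in V(D)$ has zero flux through each section, so $\int d\,U_0\cdot w=0$. Off $\mathcal Z$, the field $U_0$ is a Stokes flow. Apply Lemma 4.1 with $b=0$, $\kappa=0$, $\alpha=0$ and $\mathcal S=\emptyset$. It gives a bounded coefficient supported in $\mathcal Z$ whose Stokes–Brinkman flow is arbitrarily close to $U_0$ in $H^1(D)$.

For this coefficient and all small $R$, (P2) gives a solution $U_R=\nabla^\perp\Psi_R$ of (4), again arbitrarily close to $U_0$. Since $D$ is simply connected, we may take $\Psi_R=\Psi_0$ on $\partial D$. The coefficient vanishes on $\mathcal N$, so the pressures are close in $L^2(\mathcal N)/\mathbb R$. By (P1), the pressure rise still exceeds $G$, and $\Psi_R$ is $C^4$-close to the Poiseuille profiles on all four windows.

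**Step 4: The funnels.** Blend $\Psi_R$ into $S_\rho(y)$ by a cutoff in $K+2<|x|<K+3$. Extend the result to $\tilde\Psi$ on $\mathbb R^2$, by $S_\rho(y)$ for larger $|x|$ and by constants outside the fluid.

On the windows, the gradient of the difference between $\Psi_R$ and the Poiseuille profile vanishes on the walls. It is therefore bounded by a small multiple of the distance to the walls. Consequently $\partial_y\tilde\Psi\ge c\operatorname{dist}(\cdot,\text{walls})$ in the four arms $|x|\ge K$, and these are tubes. For the same reason, the sections starting at $|x|=K+1$ remain in $K<|x|<K+2$. They bound the core.

Take smooth nondecreasing functions $m_1,m_2$ with

- $m_1(s)=s$ for $s\le\frac12$ and $m_1(s)=1$ for $s\ge\frac32$;
- $m_2(s)=1$ for $s\le0$ and $m_2(s)=s$ for $s\ge2$.

For $h\le1/(2K+6)$ define
$$W(x)=m_1\big(h\,m_2(|x|/h-K-3)\big),\qquad\Psi(x,y)=\tilde\Psi\big(x/h,\ y/W(x)\big).$$
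Then $W=h$ for $|x|\le(K+3)h$ and $W=1$ for $|x|\ge2$. Equation (4) is invariant under the dilation if $\alpha$ and $p$ are multiplied by $h^{-2}$. This proves (a) and (b).

For $|x|\ge(K+3)h$ we have $\Psi=S_\rho(y/W)$. There $W$ is comparable to $\min\{1,h+|x|-(K+3)h\}$ and $|W^{(i)}|\le CW^{1-i}$, with absolute constants. Hence $|D^i\Psi|\le CW^{-i}$ in the tubes for $i\le4$, and the losses of these parts are at most $C\int W^{-3}dx\le Ch^{-2}$.

For the receiver this constant depends only on $S$. So do the bounds for its loss and its pressure oscillation on the windows. Therefore $[p]_{\rm rec}-\Lambda_{\rm rec}\ge(G-C(S))h^{-2}$, and we take $G=C(S)+1$. For the donor, all terms are $O(h^{-2})$, uniformly for small $R$. This proves (c).

In $|x|\ge(K+3)h$, (d) follows from $\int W^{-1}dx\le C\log(1/h)$ and from Poincaré's inequality on vertical segments of length $O(W)$. In $|x|\le(K+3)h$, all integrals in (d) are invariant under the dilation. At unit scale we use the $H^1$-bound on the velocity and the embedding $H^1\subset L^4$. ∎

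## 5 The tracking problem

*Proof of Theorem 2.1.* By density we may assume $u_d=\nabla^\perp\psi_0$ with $\psi_0\in\psi_g+C_c^\infty(\Omega)$. After adding a small generic linear function times a cutoff, $\psi_0$ has finitely many critical points in $\Omega$, all nondegenerate.

We shall choose the profile $S$, then a mesh size $\delta_0$, and finally a large integer $N$. Constants $C_0$ depend only on $\psi_0$. Constants $c,C$ may depend on everything except $N$. Put $\lambda=(2C_1)^{1/2}$, where $C_1$ is the constant of Proposition 4.3 for $\rho=1$.

**Step 1: Cells.** Partition the range of $\psi_0$, with mesh at most $\delta_0$, by a finite set $\mathcal C$. Let $\mathcal C$ contain $0$, $Q$, all critical values, and a regular value between any two of these. A *cell* is a component of $\Omega\setminus\psi_0^{-1}(\mathcal C)$.

Each cell fibres trivially over an interval of the partition. Its fibres are either arcs from inlet to outlet or closed curves. In the first case we call it a *strip*. In the second case it stays away from $\partial\Omega$. We then call it a *cap* if its fibres shrink to a local extremum, and a *ring* otherwise.

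Two cells are *neighbours* if their boundaries share an arc of regular points. The closed caps are disjoint discs, and removing them and the critical points leaves $\Omega$ connected. Hence the neighbour graph of the rings and strips is connected. List these cells as $A_1,\dots,A_m$, by decreasing graph distance from the set of strips. For each ring $A_j$ we can then fix a neighbour $A_{j'}$ with $j'>j$, and a common boundary arc.

Let $q_j\le\delta_0$ be the length of $\psi_0(A_j)$. Regular level sets have a bounded number of components, so $\sum_jq_j\le C_0$.

**Step 2: Bands and sites.** Cut $A_j$ along equally spaced levels into $n_j=2^jN$ *bands*, each of flux $\tau_j=q_j/n_j$. Number the bands of a ring by
$$k=3n_j,\ 3n_j-1,\ \dots,\ 2n_j+1,$$
starting at the arc shared with $A_{j'}$. For $k<3n_j$, the donor of band $k$ is band $k+1$. The donor of band $3n_j$ is the band of $A_{j'}$ across that arc. If this donor belongs to a ring, its number exceeds $2n_{j'}\ge3n_j+N$.

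Let $\rho_k$ be the ratio of the donor's flux to that of band $k$. It equals $1$, except for one band in each ring. For that band it equals $\tau_{j'}/\tau_j$, which is independent of $N$.

A closed level curve encloses a local extremum, so it lies in a cap if its diameter is small. Therefore the curve separating band $k$ from its donor contains an arc of diameter at least $c$ on which $|\nabla\psi_0|\ge c$.

Let $r=r_0/N$, with $r_0$ a large constant. On these arcs we choose successively *sites* $x_k$ whose mutual distances exceed $4r$. This is possible for large $N$. Indeed, only $O(1)$ sites have a level within $O(r)$ of a given one, and $O(1)$ discs of radius $4r$ cannot cover the arc.

In $B_{2r}(x_k)$, blend $\psi_0$ by a cutoff into its affine Taylor polynomial at $x_k$. We obtain a function $\psi_1$ that is affine on each $B_r(x_k)$ and satisfies
$$|\nabla(\psi_1-\psi_0)|\le C/N,\qquad|D^2\psi_1|\le C_0,\qquad|D^i\psi_1|\le CN^{i-2}\quad(i=3,4).$$
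In each disc both functions increase strictly in the direction $\nabla\psi_0(x_k)$. So they differ by a diffeomorphism supported in the discs and fixing the sites. From now on, cells and bands are those of $\psi_1$. The divergence theorem gives
$$\int_{\{\psi_1=t\}}|\nabla\psi_1|\le C_0\qquad(t\notin\mathcal C).\tag{6}$$

**Step 3: Tubes and pumps.** On a band with levels $(t,t+\tau)$ put
$$\psi_2=t+\tau S\big((\psi_1-t)/\tau\big),$$
and extend $\psi_2$ by constants to the caps. Each band now contains one tube, and $\psi_2$ is locally constant between the tubes. By the coarea formula and (6),
$$\|\nabla(\psi_2-\psi_1)\|^2\le C_0\|S'-1\|_{L^2(0,1)}^2+C_0\delta_0.\tag{7}$$
In the tubes $|\operatorname{curl}F|\le CN^3$. On their walls $S'=0$, which gives $|F|\le CN^2|\nabla\psi_1|$. By (6), the total loss of each tube is at most $CN^3$.

Let band $k$ have flux $\tau$, and put $l_k=\tau/|\nabla\psi_0(x_k)|$, which is comparable to $1/N$. Use Cartesian coordinates $(X,Y)$ with origin $x_k$ and unit length $l_k$. Let $X$ point along the flow and $Y$ into band $k$. The box $B_k=\{|X|<3,\ -\rho_k<Y<1\}$ lies in $B_r(x_k)$ if $r_0$ is large. In it, $\psi_2=\psi_0(x_k)\pm\tau S_{\rho_k}(Y)$, where the sign is the orientation of the frame.

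In $B_k$ we replace $S_{\rho_k}$ by the function $\Psi$ of Proposition 4.3, with
$$R=\tau/\mu,\qquad h=\lambda^{-k}/l_k .$$
These parameters are admissible for large $N$, since $k\ge N$. In physical units, (4) becomes the stationary form of (1), and pressures and losses are multiplied by $\mu\tau l_k^{-2}$. Thus $h^{-2}$ in (c) becomes $\mu\tau\lambda^{2k}$.

**Step 4: Inlet and outlet.** We restore the boundary data in the zones $x<\ell$ and $x>L-\ell$, where $\ell=N^{-1/2}$. The two zones are symmetric, so we treat the first.

There $\psi_2=\Sigma(y)$. The bands are separated by heights $y_i$ with $y_{i+1}-y_i\le CN^{-1/2}$, and $\Sigma$ increases on one subinterval $J_i$ of each $[y_i,y_{i+1}]$. For $s\in[0,1]$, let the interval $J_i^s$ interpolate linearly between $J_i^0=[y_i,y_{i+1}]$ and $J_i^1=J_i$. Define $\Sigma_s$ by stretching each $\Sigma|_{J_i}$ affinely onto $J_i^s$, with constant values in the gaps.

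Let $e(x)$ fall smoothly from $1$ to $0$ inside $(0,\ell/2)$. Let $s(x)$ rise smoothly from $0$ to $1$ inside $(\ell/2,\ell)$. Take both with derivative $O(1/\ell)$, and replace $\psi_2$ by
$$\psi=e(x)\psi_g(y)+(1-e(x))\Sigma_{s(x)}(y).$$
Its gradient is bounded uniformly in $N$.

We claim that this flow obeys a Darcy law. In the rest of this step constants may depend on $N$. For $x\le\ell/2$ the slope $f=\psi_x/\psi_y$ equals
$$f=\frac{e'\,(\psi_g-\Sigma_0)}{e\psi_g'+(1-e)\Sigma_0'}.$$
With $\varrho=\min_i|y-y_i|$ we have $|\psi_g-\Sigma_0|\le C\varrho$ and $c\varrho\le\Sigma_0'\le C\psi_g'$. The denominator is at least $\max(c\varrho,e\psi_g')$. Also $e'^2\le Ce$, since $e\ge0$ is smooth. It follows that $f$ and $\partial_xf$ are bounded. For $x\ge\ell/2$, the slope is $s'(x)$ times a smooth function on each tube, and we extend it in Lipschitz fashion across the gaps.

So $f$ is bounded, is Lipschitz in $x$, and vanishes near $x=0$ and $x=\ell$. Let $\pi(x,y)$ be the abscissa at which the solution of $dx/dy=f$ through $(x,y)$ meets $y=0$. Then $\pi$ is Lipschitz, with $\pi_x\ge c$ and $\pi_y=-f\pi_x$. Wherever $\psi_y>0$,
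$$\nabla\pi=d\,\nabla^\perp\psi,\qquad d=\pi_x/\psi_y>0 .$$
Since $\pi$ is constant on $x=\ell$, we have $\int_{\{x<\ell\}}\nabla\pi\cdot w=0$ for all $w\in V$.

Let $\psi$ now denote the stream function on $\Omega$ after all replacements. Then $v=\nabla^\perp\psi\in g+V$. Let $\mathcal Z$ be the part of the two end zones where $v\neq0$. Let $\mathcal F$ be the open fluid region formed by the tubes and pumps between the end zones, and let $\mathcal S$ be the rest of $\Omega$. We have just verified assumption 1 of Lemma 4.1.

**Step 5: The tracking error.** By Proposition 4.3(d), the pump of band $k$ in the ring $A_j$ satisfies
$$\int_{B_k}|v|^2\le C_{\rho_k}\tau_j^2\,k\log\lambda,\qquad k\le3n_j .$$
The pumps with $\rho_k=1$ therefore contribute at most
$$3C_1\log\lambda\sum_jn_j^2\tau_j^2=3C_1\log\lambda\sum_jq_j^2\le C_0C_1\delta_0\log\lambda .$$
There are at most $m$ other pumps, and they contribute $O(1/N)$. The boxes and end zones have total area $O(N^{-1/2})$. Together with (7), this gives
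$$\limsup_{N\to\infty}\|v-u_d\|^2\le C_0\|S'-1\|_{L^2(0,1)}^2+C_0(1+C_1\log\lambda)\,\delta_0 .$$
The constants $C_1$ and $\lambda$ depend only on $S$. Choosing first $S$ and then $\delta_0$, we obtain $\|v-u_d\|<\delta$ for all large $N$.

**Step 6: The pressure.** The sections bounding the cores cut $\mathcal F$ into cores and ducts. For a band of a strip, its ducts and the cores it visits form a chain. For a band of a ring they form a cycle.

In each core the pressure is given up to a constant. In each duct, Lemma 4.2 lets us choose the constant and any drop not smaller than the loss. On both sides of a cutting section we have $\nabla p=F$. So it suffices to match the pressures at one endpoint of each section, say the one where $\psi$ is smaller.

We first match along all chains. We then treat the ring bands in decreasing order of $k$. When we reach band $k$, the constant in its own pump has been fixed by its donor. The constants in the pumps for which it is the donor are still free. The cycle can therefore be closed as soon as the sum of the pressure changes across its cores is at least the total loss of its ducts.

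Band $k$ is the donor of at most one band of its own ring, namely band $k-1$. It is also the donor of at most $m$ other bands, whose numbers are at most $k-N$. By Proposition 4.3(c) and Step 3, the surplus is at least
$$\mu\tau_j\lambda^{2k}-C_1\mu\tau_j\lambda^{2k-2}-C\lambda^{2k-2N}-CN^3 .$$
Since $\lambda^2=2C_1$, $\tau_j\ge c/N$ and $k\ge N$, this is positive for large $N$.

We obtain $\alpha\ge0$ and a single-valued $p\in L^2(\mathcal F)$ with $\alpha v\in L^2$ and
$$\alpha v-\mu\Delta v+(v\cdot\nabla)v+\nabla p=0\quad\text{in }\mathcal F.$$
The set $\mathcal F$ is a finite union of Lipschitz domains with disjoint closures. Hence any $w\in V$ that vanishes outside $\mathcal F$ belongs to $H_0^1(\mathcal F)^2$. This gives the identity in assumption 2 of Lemma 4.1.

**Step 7: Stability.** Let $w\in H_0^1(\mathcal F)^2$ and put $\mathcal Y=\int|\nabla\psi_1|^2|w|^2$. Take a smooth $\Theta$ with $\Theta(0)=\Theta(1)=0$ and $\Theta'=1$ on $I$. Set $\vartheta=\tau\Theta((\psi_1-t)/\tau)$ on each band and $\vartheta=0$ on the caps. Then $\vartheta$ is Lipschitz and $|\vartheta|\le C/N$.

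On $\mathcal F$ outside the boxes, $\nabla\vartheta=\nabla\psi_1$. In each box, Poincaré's inequality gives $\int|w|^2\le CN^{-2}\int|\nabla w|^2$. Integrating $\int|w|^2\nabla\vartheta\cdot\nabla\psi_1$ by parts, we find
$$\mathcal Y\le CN^{-2}\|\nabla w\|^2+CN^{-1}\|w\|\|\nabla w\|.\tag{8}$$
For every $\eta>0$ we also have
$$\|w\|^2\le\eta^{-2}\mathcal Y+C\,|\{|\nabla\psi_1|<\eta\}|^{1/2}\|\nabla w\|^2.$$
As $\nabla\psi_0\ne0$ a.e., it follows that $\|w\|\le o(1)\|\nabla w\|$ as $N\to\infty$, uniformly in $w$. Inserting this into (8) gives $N\mathcal Y\le o(1)\|\nabla w\|^2$.

On $\mathcal F$ outside the boxes, $|\nabla v|\le CN|\nabla\psi_1|^2+C$. In a box, Proposition 4.3(d) gives $\int|\nabla v||w|^2\le CN^{-1}\int|\nabla w|^2$. Hence
$$|b(w,v,w)|+\kappa\|w\|^2\le o(1)\|\nabla w\|^2 .$$

For large $N$, Lemma 4.1 now yields $0\le\tilde\alpha\in C_c^\infty(\Omega)$ and a steady state $\tilde v\in g+V$ with $\|\tilde v-u_d\|\le\delta$. By (3) and (P3),
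$$\frac d{dt}\|u-\tilde v\|^2\le-2\kappa\|u-\tilde v\|^2.$$
This proves the decay estimate, which also implies uniqueness of the steady state. ∎

## 6 Long time behavior of minima

As in the example of [HKS], take $\alpha_\varepsilon(\varphi)=\bar\alpha(1-\varphi)/2$ and $\beta_\varepsilon(\varphi)=\bar\beta(1-\varphi)/2$ with $\bar\beta\ge0$. The functional $J_s$ is $J_T$ with $u$ replaced by the steady state.

**Corollary 6.1.** *Let $u_d,u_0\in g+H$ and $\gamma,T_0,\delta>0$. There is $M$ with the following property. If $0<\varepsilon\le1$ and $\bar\alpha\ge M(\varepsilon^{-1}+\bar\beta)$, then a single phase field $\varphi$ satisfies $J_s(\varphi)\le\delta$ and $J_T(\varphi)\le\delta$ for all $T\ge T_0$.*

*Proof.* Take $\alpha$ and $v$ from Theorem 2.1, with accuracy $\eta$ and rate $\kappa$. For $T\ge T_0$,
$$\frac1T\int_0^T\|u-u_d\|^2\,dt\le2\eta^2+\frac{(\|u_0-u_d\|+\eta)^2}{\kappa T_0}.$$
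This is at most $\delta/2$ for small $\eta$ and large $\kappa$. Put $\varphi=1-2\alpha/\bar\alpha$, which is admissible for large $M$. Then $\alpha_\varepsilon(\varphi)=\alpha$, $\beta_\varepsilon(\varphi)\le\|\alpha\|_{L^\infty}/M$ and $\mathbb E_\varepsilon(\varphi)\le C(\alpha)/M$. Now choose $M$ large. The same bounds apply to $J_s$. ∎

## 7 Sharpness of the tracking norm

*Proof of Theorem 2.2.* Let $O,t_0,\chi$ be as in (2). The second inequality in part 2 follows from (P4). We prove the remaining assertions together, by contradiction. Write $v_n=\nabla^\perp\psi_n\in\mathcal A$, with $\psi_n=\psi_d$ on $\partial\Omega$.

If part 1 fails, then $v_n\to u_d$ in $L^2$ with $v_n$ bounded in $L^p$ for some $p\in(2,\infty)$. By Morrey's inequality, $\psi_n\to\psi_d$ uniformly. In this case put $a=1-2/p$ and $\sigma_n=0$.

If part 2 fails, there are $v_n$ and numbers $L_n\ge\log(3+\|\nabla v_n\|)$ with $L_n\to\infty$ and $L_n^{3/2}\|v_n-u_d\|\to0$. In this case put $a=1$ and $\sigma_n=\|\psi_n-\psi_d\|_{L^\infty}$. Then (P6) with $M=e^{2L_n}$ gives $\sigma_nL_n\to0$.

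In both cases $\psi_n<t_0$ on $\partial O$ for large $n$, and
$$|\psi_n(z)-\psi_n(z')|\le C|z-z'|^a+2\sigma_n\qquad(z,z'\in\Omega).\tag{9}$$

**An inequality on closed streamlines.** Let $0\le\phi\in C^1(\mathbb R)$ vanish on $(-\infty,t_0]$. Then $w=1_O\phi(\psi_n)v_n$ belongs to $V$. Moreover $b(v_n,v_n,w)=\frac12\int w\cdot\nabla|v_n|^2=0$, and the friction term is nonnegative. Hence
$$\int_O\phi(\psi_n)|\nabla v_n|^2+\phi'(\psi_n)\,\nabla v_n:(v_n\otimes\nabla\psi_n)\le0.\tag{10}$$

**An interior energy bound.** For $t\ge t_0$ let $O_t=O\cap\{\psi_n>t\}$ and $E(t)=\int_{O_t}|\nabla v_n|^2$. In (10), take for $\phi$ the square of a cutoff rising from $0$ to $1$ on $[t+s,t+2s]$. This gives
$$E(t+2s)\le Cs^{-2}\int_{O_{t+s}}|\nabla\psi_n|^4 .$$

Let $\eta\in(0,1)$ and $4\sigma_n/\eta<s\le1$. By (9), the oscillation of $\psi_n$ is at most $\eta s$ on grid squares of side $c(\eta)s^{1/a}$. A square that meets $O_{t+s}$ cannot meet $\partial O$, so it lies in $O_t$. We sum (P5) over these squares and fix $\eta$ small. The result is
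$$E(t+2s)\le\tfrac12E(t)+Cs^{-4/a}.\tag{11}$$

Choose $t_1\in(t_0,t_0+1)$ below the support of $\chi$, and define $\vartheta\in(0,1)$ by $\vartheta^{4/a}=\frac34$. Starting at $t_1$ and moving downwards, apply (11) with
$$s_i=\tfrac14(t_1-t_0)(1-\vartheta)\vartheta^i+4\sigma_n/\eta,\qquad i=0,\dots,k-1 .$$
The levels stay above $t_0$ as long as $16k\sigma_n\le\eta(t_1-t_0)$. Under this condition,
$$E(t_1)\le2^{-k}\|\nabla v_n\|^2+C\sum_{i\ge0}(2/3)^i .$$
In the first case we let $k\to\infty$. In the second we take $k=\lceil3L_n\rceil$, which is admissible for large $n$ and makes the first term at most $1$. In both cases $E(t_1)$ is bounded uniformly in $n$.

**Passage to the limit.** Since $\psi_n\to\psi_d$ uniformly, the functions $1_O\chi(\psi_n)$ are supported in a fixed compact set near which $v_n$ is bounded in $H^1$. Near this set, $v_n\to u_d$ weakly in $H^1$ and strongly in $L^4$. Take $\phi=\chi$ in (10). The first term is lower semicontinuous and the second converges. We obtain
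$$\int_O\nabla u_d:\nabla\big(\chi(\psi_d)u_d\big)\le0,$$
which contradicts (2). ∎

## 8 Conclusion

In a planar channel with Poiseuille data, the steady flows past porous obstacles are $L^p$-dense among the compatible fields exactly when $p\le2$. A single stationary design brings any bounded set of initial states close to the target, after an arbitrarily short time and for all later times.

For a target with an active eddy, reaching a small accuracy $\delta$ requires viscous dissipation and inverse permeability of at least $\exp(c\,\delta^{-2/3})$. We do not claim that this rate is optimal. Our construction is more expensive, and the exact cost remains open.
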